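# How Decisive Must Choices Be?

Claude

*Autonomous unpublished manuscript*

# Refuting Random Choice with Heterogeneity and Many Options

**Abstract.** Pooled choice data mix two sources of inconsistency: tastes differ across people, and some options are hard to compare. Si (2026) characterizes the data that heterogeneous populations generate under Simple Scalability, Moderate Utility, and Weak Utility. This paper asks how far from one half aggregate choice probabilities must be before they can refute each model. Collective Moderate Utility rationalizes every dataset with probabilities in $[3/8,5/8]$. When all pairs are observed, this band is sharp as the number $n$ of options grows, and the limiting bands for the other two models are $\{1/2\}$ and $[1/4,3/4]$. When pairs are sampled at random, about $D$ per option with $D^{\ell-1}\ll n\ll D^{\ell}$ for a fixed integer $\ell\ge2$, the threshold $5/8$ becomes $3/4-1/(4\ell)$, provided a vanishing fraction of pairs may be ignored. In both settings, a model's band determines the exponential rate of its volume. Its best fit to i.i.d. data symmetric about one half is asymptotically the data clipped to the band.

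## 1 Introduction

A model of random choice is harder to refute when each person may have their own version of it. Si (2026) formalizes this through *collective rationalizability*: aggregate choice probabilities must be an average of individual choice rules that obey the model. That paper studies three nested models. Simple Scalability allows no variation in comparison difficulty, Moderate Utility requires difficulty to be a metric, and Weak Utility drops the triangle inequality. The collective versions of the first two coincide with at most five options and differ with six or more. How much they differ, and how restrictive any of them is in a large choice set, is left open.

Consider an experiment in which every pair of options splits the subjects 60 to 40, with no pattern in who wins. With enough options, these data refute Collective Simple Scalability. Yet no such experiment, of any size, refutes Collective Moderate Utility. If the splits are 65 to 35, a large experiment on all pairs does refute it. The same splits cannot refute it if the observed pairs contain no triangle. This suggests a question: how decisive must aggregate choices be to refute a collective model, and how does the answer depend on which pairs are observed?

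The main contribution of this paper is a sharp asymptotic answer for complete designs and for a range of random designs. Each model has a *band* of probabilities around one half, within which it fits any data on all but a vanishing fraction of pairs (Theorem 1). It cannot absorb independent, symmetric, pair-specific variation beyond that band (Theorem 2). The band also determines the volume of the rationalizable set to first exponential order (Theorem 3).

When all $m$ pairs are observed, the bands are $\{1/2\}$, $[3/8,5/8]$, and $[1/4,3/4]$. Collective Moderate Utility has volume $4^{-m+o(m)}$, and Collective Weak Utility has volume $2^{-m+o(m)}$. Metric difficulty thus adds nothing to heterogeneity with five options, but with many options it moves the band exactly halfway to that of unrestricted difficulty.

When pairs are sampled at random, the threshold for Moderate Utility rises in steps as the sample thins. It stays at $5/8$ while the number of comparisons per option is well above $n^{1/2}$. It equals $2/3$ well between $n^{1/3}$ and $n^{1/2}$, and $11/16$ well between $n^{1/4}$ and $n^{1/3}$. The steps approach the Weak Utility threshold of $3/4$.

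I also consider Si's model in which everyone ranks the pairs by difficulty in the same way. Asymptotically, a uniformly random ranking has the band of Simple Scalability, whereas a ranking by distance on a line has the band of Weak Utility (Proposition 2).

**Related Literature.** Measuring restrictiveness by volume follows Selten (1991) and Beatty and Crawford (2011). Measuring it by the fit to random data follows Fudenberg, Gao, and Liang (2023). Si (2026) reports volumes for Collective Simple Scalability and the three representative-agent models with up to five options. Moderate Utility originates with Halff (1976) and is characterized by He and Natenzon (2024).

For deterministic voters, McGarvey (1953) shows that every pattern of majorities can occur, and Alon (2002) shows that the margin that can always be guaranteed has order $n^{-1/2}$. Moderate Utility leads instead to partial orders, with even splits on incomparable pairs. Totschnig, Vasishta, and Vetta (2024) also mix partial orders, but allow arbitrary splits on those pairs. Chakraborty et al. (2018) show that every digraph has a transitive subgraph with a quarter of its arcs, and that this fraction is optimal. Their directed-cut construction underlies the case $\ell=2$ of Theorem 1. Their upper bound does not apply here, because an individual may rank unobserved pairs and may contradict the majority.

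The closest mathematical work is Rödl and Thoma (2005), which extends Bollobás, Brightwell, and Nešetřil (1986). In essentially the density ranges used here, they show that the largest subgraph of a random graph that is the Hasse diagram of a partial order has a fraction $1-1/\ell$ of the edges. The steps and the constant in my results match theirs. Counting covering relations does not, however, bound how well a partial order fits data, since the comparisons implied by transitivity also contribute. Lemma 2 controls all comparisons of all partial orders at once. It implies their constant under Assumption 1, and extends the first-order count of partial orders by Kleitman and Rothschild (1975) to sparse random designs (Proposition 1).

Layered orders, and the use of sparse regularity with Turán's theorem, are standard in that literature. I rely on the embedding theorem of Conlon et al. (2014) and on Maurey's sampling argument (Pisier, 1981). Covering a family by few boxes is in the spirit of the container method (Balogh, Morris, and Samotij, 2015; Saxton and Thomason, 2015). Kozma et al. (2024) find a related cube-like behavior for the metric polytope.

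Section 2 introduces the models and their bands. Section 3 shows that the bands are sharp and govern fit and volume. Section 4 discusses what remains open. All proofs are in the Appendix.

## 2 Collective Rationalizability on a Design

This section defines the three collective models for an arbitrary set of observed pairs. It then identifies data that cannot refute them.

### 2.1 Three Nested Models and Partial Orders

Let $Z$ be a set of $n$ options. A choice rule gives the probability $\rho(x,y)=1-\rho(y,x)$ of choosing $x$ over $y$.

- It satisfies *Simple Scalability* (SS) if $\rho(x,y)=F(u(x),u(y))$, where $F$ strictly increases in its first argument and strictly decreases in its second.
- It satisfies *Weak Utility* (WU) if
$$\rho(x,y)=F\left(\frac{u(x)-u(y)}{c(x,y)}\right),$$
where $F$ is strictly increasing, $F(-t)=1-F(t)$, and the difficulty $c$ is symmetric and positive on distinct options.
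- It satisfies *Moderate Utility* (MU) if it has a WU representation in which $c$ is a metric on $Z$.

A *design* $\mathcal A$ is a set of $m\ge1$ observed pairs, viewed as a graph on $Z$. A *loop* is a cycle in this graph, and has length at least three. After fixing an orientation of each pair, a dataset is a vector in $[0,1]^{\mathcal A}$.

**Definition 1 (Collective Rationalizability on a Design).** For $M\in\{\mathrm{SS},\mathrm{MU},\mathrm{WU}\}$, the set $Q_M$ is the closed convex hull of the restrictions to $\mathcal A$ of choice rules satisfying $M$.

For the complete design, these are the polytopes of Si (2026). On an incomplete design, individuals still have choice rules on all pairs, so the triangle inequality also applies to unobserved comparisons.

For a linear order $L$, let $\mathrm{Cube}(L)$ be the set of datasets with $\rho(x,y)\ge1/2$ whenever $xLy$. As in Si (2026), $Q_{\mathrm{WU}}$ is the convex hull of these cubes. For an asymmetric relation $P$, define $\rho_P(x,y)$ to be $1$ if $xPy$, $0$ if $yPx$, and $1/2$ otherwise.

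**Lemma 1 (Partial Order Representation).** *$Q_{\mathrm{MU}}$ is the convex hull of the vectors $\rho_P$, where $P$ ranges over strict partial orders on $Z$.*

This restates Si's description by vectors with entries in $\{0,1/2,1\}$ in the language of orders.

### 2.2 Choice Probabilities That Cannot Refute

Define
$$\mathrm{Band}(\tau)=\left[\tfrac12-\tau,\tfrac12+\tau\right]^{\mathcal A},\qquad \tau_\ell=\frac14-\frac1{4\ell}.$$

**Theorem 1 (Bands Without Testable Content).** *Fix any design and any integer $\ell\ge2$.*

*(i) For every $\rho\in\mathrm{Band}(\tau_\ell)$, some $q\in Q_{\mathrm{MU}}$ equals $\rho$ on each pair that lies on no loop of length at most $\ell$. In particular, $\mathrm{Band}(1/8)\subseteq Q_{\mathrm{MU}}$.*

*(ii) $\mathrm{Band}(1/4)\subseteq Q_{\mathrm{WU}}$.*

In the population behind part (i), each person sorts the options into $\ell$ tiers at random. Selected comparisons across tiers are easy, as are those they imply by transitivity. All other comparisons are coin flips. A chain of easy comparisons has fewer than $\ell$ steps, so transitivity can interfere with an observed pair only through a short loop.

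**Example 1 (Three Options).** Si's inequalities bound $\rho(x,y)+\rho(y,z)+\rho(z,x)$ between $1$ and $2$ for Collective SS and MU, and between $1/2$ and $5/2$ for Collective WU. The widest bands are therefore $[1/3,2/3]$ and $[1/6,5/6]$. By Theorem 1, adding options never shrinks the MU band below $[3/8,5/8]$, or the WU band below $[1/4,3/4]$.

## 3 Restrictiveness with Many Options

This section proves asymptotic converses to Theorem 1. Limits are taken as $n\to\infty$, and "with high probability" means with probability tending to one.

### 3.1 Random Designs

**Assumption 1 (Design of Depth $\ell$).** Each pair is observed independently with probability $p=p(n)\in(0,1]$. For a fixed integer $\ell\ge2$, the quantity $D=np$ satisfies:

(a) $D^\ell/n\to\infty$;

(b) if $\ell\ge3$, then $D^{\ell-1}/n\to0$.

The complete design has depth two. Under Assumption 1, only a vanishing fraction of pairs lie on loops of length at most $\ell$. Set
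$$\tau_{\mathrm{SS}}=0,\qquad \tau_{\mathrm{MU}}=\tau_\ell,\qquad \tau_{\mathrm{WU}}=\tfrac14 .$$

### 3.2 Covering the Models by Boxes

A *box* is a product of closed subintervals of $[0,1]$, one for each observed pair. An interval may be a single point.

**Definition 2 (Cover).** A *$(\tau,\delta)$-cover* of $Q$ is a finite family of boxes, each with average side length at most $2\tau+\delta$, such that every point of $Q$ is within $\|\cdot\|_1$-distance $\delta m$ of the convex hull of their union.

**Lemma 2 (Few Boxes Suffice).** *Under Assumption 1, for each model $M$ and fixed $\delta>0$, with high probability $Q_M$ has a $(\tau_M,\delta)$-cover by at most $n^{2n}$ boxes.*

The substantial case is Moderate Utility. Any partial order can be summarized by a linear extension and a bounded number of groups of options. Between two groups, the observed pairs are almost all comparable, almost all incomparable, or mixed. Only mixed pairs of groups leave room to adapt to the data.

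There cannot be $\ell+1$ groups that are pairwise mixed. If there were, the design would contain a chain of $\ell$ comparisons with incomparable endpoints. Turán's theorem then limits the adaptable fraction of pairs to $1-1/\ell$. On each adaptable pair, the probability ranges over an interval of length $1/2$.

### 3.3 Best Fit and Volume

Let $\mathrm{proj}_M(\rho)$ be the Euclidean projection onto $Q_M$, and let $\phi_M(\rho)=\|\rho-\mathrm{proj}_M(\rho)\|$. This is the distance on which Si's test statistic is built. Let $\mathrm{clip}_\tau(\rho)$ move each coordinate to the nearest point of $[1/2-\tau,1/2+\tau]$.

**Theorem 2 (Best Fit to Idiosyncratic Variation).** *Suppose Assumption 1 holds. Let $\rho=s+\xi$, where $s\in[0,1]^{\mathcal A}$ may depend arbitrarily on the design. Given the design and $s$, let the $\xi_e$ be i.i.d. from a fixed distribution on $[-1/2,1/2]$ that is symmetric about zero. For each model $M$:*

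*(i) Whatever $s$ is,*
$$\frac{\phi_M(\rho)^2}{m}\ \ge\ \mathbb E\left[(|\xi_e|-\tau_M)_+^2\right]-o_p(1).$$

*(ii) If $s\equiv1/2$, this holds with equality up to $o_p(1)$, and*
$$\frac1m\left\|\mathrm{proj}_M(\rho)-\mathrm{clip}_{\tau_M}(\rho)\right\|^2\xrightarrow{p}0 .$$

**Theorem 3 (Volume of Collective Rationalizability).** *Under Assumption 1, for each model $M$,*
$$\mathrm{vol}(Q_M)^{1/m}\xrightarrow{p}2\tau_M .$$

Table 1 lists the limits. For data uniform on $[0,1]^{\mathcal A}$, Theorem 2 shows that the unexplained share of squared variation around one half tends to $(1-2\tau_M)^3$.

**Table 1: Limiting restrictiveness under Assumption 1**

| Collective model | Band | $\mathrm{vol}^{1/m}$ | Unexplained share |
|---|---|---|---|
| SS | $\{1/2\}$ | $0$ | $1$ |
| MU, depth 2 (including complete designs) | $[3/8,5/8]$ | $1/4$ | $27/64$ |
| MU, depth 3 | $[1/3,2/3]$ | $1/3$ | $8/27$ |
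| MU, depth 4 | $[5/16,11/16]$ | $3/8$ | $125/512$ |
| WU | $[1/4,3/4]$ | $1/2$ | $1/8$ |

**Remark 1.** Representative-agent WU is, up to closure, a union of at most $n!$ cubes of volume $2^{-m}$. It therefore has the same exponential rate as Collective WU. Si finds that Collective SS has smaller volume than representative-agent WU for $3\le n\le5$. Theorem 3 shows that for large $n$ even Collective MU is exponentially smaller.

**Example 2 (Small Subsets Miss the Violation).** On the complete design, set each probability to $0.65$ or $0.35$ by a fair coin. Every cyclic sum over a triple lies in $[1.05,1.95]$. By Si's characterization, every subset of at most five options therefore satisfies Collective SS. Yet the root mean squared distance of the full dataset from Collective MU tends to $0.025$.

**Example 3 (One Weak Utility Individual).** Draw $\rho$ uniformly from $\mathrm{Cube}(L)$ for a fixed $L$. In the direction of $L$, this is $s\equiv3/4$ plus noise uniform on $[-1/4,1/4]$. Theorem 2(i) gives $\phi_{\mathrm{MU}}(\rho)^2/m\ge1/(48\ell^3)-o_p(1)$. Thus, at any fixed depth, no MU population can imitate a typical WU individual.

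Let $r(\mathcal A)$ be the largest $\tau$ with $\mathrm{Band}(\tau)\subseteq Q_{\mathrm{MU}}$.

**Proposition 1 (Sharpness and the Number of Types).**

*(i) For complete designs, $r(\mathcal A)\to1/8$. For each $\ell\ge2$, the infimum of $r(\mathcal A)$ over all designs with no loop of length at most $\ell$ is $\tau_\ell$.*

*(ii) Under Assumption 1, partial orders on $Z$ induce $2^{(1-1/\ell+o_p(1))m}$ distinct vectors $\rho_P$ on $\mathcal A$.*

Part (i) bears on experimental design. A design made of complete blocks of growing size has a threshold tending to $5/8$, however few pairs it uses per option. Scattering the same number of pairs at random can raise the threshold.

Part (ii) implies the Rödl–Thoma upper bound under Assumption 1. If the design contains a Hasse diagram with $k$ edges, then the subsets of its covering relations generate $2^k$ distinct vectors.

### 3.4 A Common Ranking of Comparison Difficulty

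Fix a strict ranking $\pi$ of the observed pairs from easiest to hardest. Following Si (2026), let $Q_\pi$ be the closed convex hull of WU rules whose difficulty strictly increases along $\pi$.

Call $S\subseteq\mathcal A$ *aligned* if, for some $u:Z\to\mathbb R$, the distances $|u(x)-u(y)|$ on $S$ are positive and strictly increase along $\pi$. Let $\lambda(\pi)$ be the largest size of an aligned set.

**Proposition 2 (Restrictiveness of a Common Ranking).** *Suppose Assumption 1 holds and, given the design, $\pi$ is independent of the noise in Theorem 2.*

*(i) If $\lambda(\pi)=o_p(m)$, then Theorems 2 and 3 hold for $Q_\pi$ with $\tau=0$. This applies to a uniformly random ranking.*

*(ii) If $\lambda(\pi)=m$, then $\mathrm{Band}(1/4)\subseteq Q_\pi$, and Theorems 2 and 3 hold for $Q_\pi$ with $\tau=1/4$.*

The second case occurs on every design: rank the pairs by their distances under $u(x_i)=2^i$. The restrictiveness of agreeing on which comparisons are hard therefore depends on the ranking agreed upon.

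## 4 Conclusion

On large complete or random designs satisfying Assumption 1, each of the three collective models matches a cube in its volume rate and in its fit to symmetric i.i.d. data. Only the Moderate Utility cube depends on the density of the design. Two questions remain.

**Finite choice sets.** Theorem 1 holds for every $n$, but its converses use a regularity lemma and give no practical error bound. How fast does the threshold for complete designs approach $5/8$?

**Transitions between steps.** Assumption 1 excludes designs with $D^\ell$ proportional to $n$ for some $\ell\ge2$. I do not determine the volume rate in these windows.

## A Appendix

### A.1 Proof of Lemma 1

For any choice rule and $a\in[1/2,1)$, define the level relation $P_a=\{(x,y):\rho(x,y)>a\}$. Checking each coordinate gives
$$\rho=2\int_{1/2}^1\rho_{P_a}\,da. \tag{1}$$

Suppose $\rho$ satisfies MU, $xP_ay$, and $yP_az$. Let $t_1,t_2>0$ be the ratios of utility difference to difficulty for these two pairs. The triangle inequality gives
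$$\frac{u(x)-u(z)}{c(x,z)}\ge\frac{t_1c(x,y)+t_2c(y,z)}{c(x,y)+c(y,z)}\ge\min\{t_1,t_2\}.$$
Hence $xP_az$. Each $P_a$ is a strict partial order, and (1) gives one inclusion.

Conversely, given $P$, choose a bijection $u:Z\to\{1,\dots,n\}$ with $u(x)>u(y)$ whenever $xPy$. For $x\ne y$, put
$$c(x,y)=|u(x)-u(y)|+\mathbf 1\{x,y\text{ are incomparable}\}.$$
The inequality $c(x,z)\le c(x,y)+c(y,z)$ is immediate unless $x,z$ are incomparable and $y$ is comparable to both. In that case, transitivity prevents $u(y)$ from lying between $u(x)$ and $u(z)$. The right side is then at least $|u(x)-u(z)|+2$, so $c$ is a metric.

The ratio $|u(x)-u(y)|/c(x,y)$ equals $1$ on comparable pairs and is at most $1-1/n$ on the others. Letting $F(1)\to1$ and $F(1-1/n)\to1/2$ exhibits $\rho_P$ as a limit of MU rules. ∎

### A.2 Proof of Theorem 1

(i) Assign the options independent uniform tiers in $\{1,\dots,\ell\}$. Consider an observed pair with $\rho(x,y)>1/2$. If $x$ has the higher tier, draw the arc $x\to y$ with probability $(\rho(x,y)-1/2)/\tau_\ell\le1$. Let $P$ be the transitive closure of the arcs drawn. It is a strict partial order, so $q=\mathbb E\rho_P$ lies in $Q_{\mathrm{MU}}$.

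Every directed path has at most $\ell-1$ arcs. An observed pair on no loop of length at most $\ell$ is therefore comparable only if its own arc is drawn. The probability that $x$ has a higher tier than $y$ is $(\ell-1)/(2\ell)=2\tau_\ell$. For such a pair with $\rho(x,y)\ge1/2$,
$$q(x,y)=\frac12+\frac12\cdot2\tau_\ell\cdot\frac{\rho(x,y)-1/2}{\tau_\ell}=\rho(x,y).$$

(ii) Let $L'$ be the reverse of $L$. The midpoints of a member of $\mathrm{Cube}(L)$ and a member of $\mathrm{Cube}(L')$ form exactly $\mathrm{Band}(1/4)$. ∎

### A.3 Facts About Random Designs

Throughout the rest of the Appendix, Assumption 1 is in force. For a graph $H$ and disjoint sets $U,W$, let $d_H(U,W)$ be the number of edges between them divided by $|U||W|$.

**Basic facts.** Chernoff's inequality gives $m=(1+o_p(1))nD/2$. Since $D\ge n^{1/\ell}$ eventually, $n\log n=o_p(m)$. The same inequality, with a union bound over $3^n$ choices, shows that for fixed $\varepsilon,\eta>0$, with high probability
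$$|d_{\mathcal A}(U,W)-p|\le\varepsilon p\quad\text{for all disjoint }U,W\text{ of size at least }\eta n. \tag{2}$$

Let $E$ be the set of pairs on loops of length at most $\ell$. It is empty if $\ell=2$. Otherwise its expected size is at most $\sum_{k=3}^{\ell}D^k=o(nD)$. Hence $|E|=o_p(m)$.

**Two published results.** A pair $(U,W)$ is *$(\varepsilon,p)$-regular* in $H$ if
$$|d_H(U',W')-d_H(U,W)|\le\varepsilon p$$
for all $U'\subseteq U$ and $W'\subseteq W$ with $|U'|\ge\varepsilon|U|$ and $|W'|\ge\varepsilon|W|$.

*Sparse regularity* (Kohayakawa and Rödl; see Conlon et al., 2014, Theorem 1.2). For every $\varepsilon>0$ and $t_0$, there are $\eta_0>0$ and $T$ with the following property. Suppose a graph $H$ on $n\ge t_0$ vertices has $d_H(U,W)\le2p$ for all disjoint sets of size at least $\eta_0n$. Then its vertices can be partitioned into $t\in[t_0,T]$ classes, with sizes differing by at most one, so that all but $\varepsilon t^2$ pairs of classes are $(\varepsilon,p)$-regular.

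*Embedding* (Conlon et al., 2014, Theorem 1.6(i), for the cycle of length $\ell+1$, whose 2-density is $\ell/(\ell-1)$). For every $d>0$ there is $\varepsilon_1\in(0,1)$ such that, for every $\eta>0$, there is $C$ with the following property. If $p\ge Cn^{-1+1/\ell}$, then with high probability the following holds for all disjoint $U_0,\dots,U_\ell$ of a common size $N\ge\eta n$. Suppose each cyclically consecutive pair of sets carries an $(\varepsilon_1,p)$-regular subgraph of $\mathcal A$, and these subgraphs have the same number $J\ge dpN^2$ of edges. Then together they contain a cycle $x_0,\dots,x_\ell$ with $x_i\in U_i$.

Assumption 1(a) supplies the condition on $p$ for every fixed $C$.

**Unequal edge counts.** The embedding conclusion also holds for $(\varepsilon_0,p)$-regular subgraphs with at least $dpN^2$ edges each, where $\varepsilon_0=\varepsilon_1/2$. To see this, retain $J=\lceil dpN^2\rceil$ uniformly chosen edges of each subgraph. On any two subsets of size at least $\varepsilon_1N$, the expected retained density is within $\varepsilon_1p/2$ of $J/N^2$.

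By Hoeffding's inequality for sampling without replacement, a further deviation of $\varepsilon_1p/2$ has probability at most
$$2\exp\left(-\varepsilon_1^6p^2N^4/(2J)\right)=\exp(-\Omega(pN^2)).$$
There are at most $4^N$ pairs of subsets, and $pN\to\infty$. For large $n$, some choice of retained edges is therefore $(\varepsilon_1,p)$-regular.

### A.4 Proof of Lemma 2

**Weak Utility.** Use the at most $n!$ boxes $\mathrm{Cube}(L)$. All their sides have length $1/2$.

**Simple Scalability.** List the options in order of decreasing utility. For each $x$ and $a\ge1/2$, the set $\{y:\rho(x,y)>a\}$ is a final segment of this list, of length at most $n-1$. There are thus at most $n!\,n^n\le n^{2n}$ possible level relations. By (1), their vectors form a cover by single points.

**Moderate Utility.** Assume $\delta<1/2$, and choose constants in the following order.

- Put $\gamma=\delta/2$, and take $\varepsilon_0$ from Section A.3 with $d=\gamma/2$.
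- Put $\varepsilon=\min\{\gamma/4,\ \varepsilon_0/(2\ell+2)\}$.
- Take $\eta_0$ and $T$ from sparse regularity with $t_0=\lceil1/\varepsilon\rceil$.
- Put $\eta=\min\{\eta_0,\varepsilon/T\}$.

With high probability, the design satisfies (2), the embedding property, and $m=(1+o(1))pn^2/2$. Fix such a design with $n$ large. The remaining argument applies to every partial order $P$.

***Step 1: Assign a box to $P$.*** Let $L$ be a linear extension of $P$, and let $H$ be the graph of observed pairs comparable under $P$. By (2), sparse regularity applies to $H$ and yields classes $V_1,\dots,V_t$.

For a regular pair of classes, write $h_{ij}=d_H(V_i,V_j)/p$. Call the pair *full* if $h_{ij}>1-\gamma$, and *mixed* if $\gamma\le h_{ij}\le1-\gamma$. For an observed pair with $xLy$, let the box restrict $\rho(x,y)$ to
$$
\begin{cases}
\{1\}&\text{if the classes of }x,y\text{ form a full pair},\\
[1/2,1]&\text{if they form a mixed pair},\\
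\{1/2\}&\text{otherwise}.
\end{cases}
$$
The box is determined by $L$, the partition, and the labels. There are at most $n!\,T^{n+1}3^{T^2}\le n^{2n}$ possibilities.

***Step 2: The box is close to $\rho_P$.*** By (2), each pair of classes carries between $(1-2\varepsilon)2m/t^2$ and $(1+2\varepsilon)2m/t^2$ observed pairs. A coordinate of $\rho_P$ can lie outside the box only in three cases.

- The pair lies within a class. There are at most $[1-(1-1/t)(1-2\varepsilon)]m\le3\varepsilon m$ such pairs.
- It joins an irregular pair of classes. There are at most $2\varepsilon(1+2\varepsilon)m\le3\varepsilon m$ such pairs.
- It is comparable and joins a regular pair with $h_{ij}<\gamma$, or it is incomparable and joins a full pair. There are at most $(\gamma+\varepsilon)pn^2/2\le2\gamma m$ such pairs.

In total, at most $4\gamma m=2\delta m$ coordinates lie outside the box. Each is at distance $1/2$ from its interval, because $L$ extends $P$. The $\|\cdot\|_1$-distance from $\rho_P$ to the box is therefore at most $\delta m$.

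***Step 3: No $\ell+1$ classes are pairwise mixed.*** Suppose there are such classes. Put
$$N=\left\lfloor\frac{\lfloor n/t\rfloor}{\ell+1}\right\rfloor\ \ge\ \frac{\lceil n/t\rceil}{2\ell+2}.$$
Read $L$ from the top until one of these classes has supplied $N$ options. Call those options $U_0$ and retire that class. Reset the counts and continue reading with the remaining classes to obtain $U_1$, and so on.

A class loses at most $N$ options in each round, so all $\ell+1$ rounds can be completed. The sets $U_0,\dots,U_\ell$ lie in distinct classes, and all of $U_i$ precedes all of $U_{i+1}$ in $L$.

A subset of $U_i$ of size at least $\varepsilon_0N$ contains at least an $\varepsilon$ fraction of its class, and has size at least $\eta n$. Consider two such subsets in classes $V_j$ and $V_k$. By regularity, their density in $H$ is within $\varepsilon p$ of $h_{jk}p$. By (2), their density in $\mathcal A\setminus H$ is within $2\varepsilon p$ of $(1-h_{jk})p$.

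Since $4\varepsilon\le\varepsilon_0$ and $2\varepsilon\le\gamma/2$, both graphs are $(\varepsilon_0,p)$-regular between any two of the sets $U_i$, with density at least $\gamma p/2$.

Apply the embedding property using $H$ on each $(U_i,U_{i+1})$ and $\mathcal A\setminus H$ on $(U_0,U_\ell)$. It gives $x_i\in U_i$ with consecutive options comparable and $x_0,x_\ell$ incomparable. Because $L$ extends $P$,
$$x_0\,P\,x_1\,P\cdots P\,x_\ell .$$
This contradicts transitivity.

***Step 4: Bound the average side.*** By Step 3 and Turán's theorem, at most $(1-1/\ell)t^2/2$ pairs of classes are mixed. They carry at most $(1-1/\ell+2\varepsilon)m$ observed pairs. The average side of the box is thus at most $2\tau_\ell+\varepsilon\le2\tau_\ell+\delta$. Lemma 1 and Step 2 show that these boxes form the required cover. ∎

### A.5 Proof of Theorem 2

Write $Q=Q_M$ and $\tau=\tau_M$. Define
$$w_e=\mathrm{sgn}(\xi_e)(|\xi_e|-\tau)_+,\qquad \mu_1=\mathbb E|w_e|,\qquad \mu_2=\mathbb Ew_e^2 .$$

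Fix $\delta>0$. Condition on the design, and take a $(\tau,\delta)$-cover with $K$ boxes, where $\log K=o_p(m)$. If a box $B$ has midpoints $a_e$ and side lengths $b_e$, then
$$\max_{q\in B}\langle w,q-\tfrac12\rangle=\sum_e\left[w_e(a_e-\tfrac12)+|w_e|\,b_e/2\right].$$
The summands are independent and lie in $[-1/4,1/4]$. By symmetry of $w_e$, the sum has mean at most $(\tau+\delta/2)\mu_1m$. By Hoeffding's inequality, it exceeds its mean by $\delta m$ with probability at most $e^{-8\delta^2m}$.

Take a union bound over the $K$ boxes. Passing to their convex hull does not increase the maximum, and the cover's error adds at most $\delta m/2$. Since $\delta$ is arbitrary,
$$\max_{q\in Q}\langle w,q-\tfrac12\rangle\le\tau\mu_1m+o_p(m). \tag{3}$$

We have $w_e\xi_e=w_e^2+\tau|w_e|$. Chebyshev's inequality therefore gives
$$\langle w,\xi\rangle=(\mu_2+\tau\mu_1)m+o_p(m),\qquad \|w\|^2=\mu_2m+o_p(m),\qquad \langle w,s-\tfrac12\rangle=o_p(m).$$
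Together with (3), these imply $\langle w,\rho-q\rangle\ge\mu_2m-o_p(m)$, uniformly over $q\in Q$. Expanding the square gives, again uniformly,
$$0\le\|\rho-w-q\|^2\le\|\rho-q\|^2-\mu_2m+o_p(m). \tag{4}$$
This proves (i).

If $s\equiv1/2$, then $\rho-w=\mathrm{clip}_\tau(\rho)$. Some member of $Q$ agrees with this vector outside $E$. This follows from Theorem 1 for MU and WU, and from the constant rule $1/2$ for SS. Hence
$$\phi_M(\rho)^2\le\|w\|^2+|E|=\mu_2m+o_p(m).$$
Substituting $q=\mathrm{proj}_M(\rho)$ into (4) proves (ii). ∎

### A.6 Proof of Theorem 3

**Upper bound.** Take a $(\tau_M,\delta)$-cover with $K$ boxes, where $\log K=o_p(m)$, and put $k=\lceil\delta^{-2}\rceil$. A point in the convex hull of the boxes is the mean of a distribution on their union. The average of $k$ independent draws has expected $\|\cdot\|_1$-distance at most $m/(2\sqrt k)\le\delta m$ from that point.

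Every point of $Q_M$ is therefore within distance $2\delta m$ of one of at most $K^k$ sets of the form $(B_1+\dots+B_k)/k$. Each of these is a box $B$ whose side lengths $b_e$ average at most $2\tau_M+\delta$. The volume of its $2\delta m$-neighborhood is at most
$$\int_{\mathbb R^m}\exp\left(\frac{2\delta m-\mathrm{dist}_1(z,B)}{\sqrt\delta}\right)dz
=e^{2\sqrt\delta\,m}\prod_e\left(b_e+2\sqrt\delta\right).$$
By the inequality of arithmetic and geometric means,
$$\mathrm{vol}(Q_M)^{1/m}\le K^{k/m}e^{2\sqrt\delta}\left(2\tau_M+\delta+2\sqrt\delta\right).$$
Let $n\to\infty$ and then $\delta\to0$.

**Lower bound.** There is nothing to prove for SS, and Theorem 1(ii) handles WU.

For MU, suppose that every point of $\mathrm{Band}(r)$ can be matched outside $E$ by a member of $Q_{\mathrm{MU}}$. Fix $\theta\in(0,1)$. Mix such a member, with weight $1-\theta$, with any vector that equals $1/2$ outside $E$ and lies in $[3/8,5/8]$ on $E$. The latter vector belongs to $Q_{\mathrm{MU}}$ by Theorem 1.

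Above each point of the band of half-width $(1-\theta)r$ on $\mathcal A\setminus E$, the set $Q_{\mathrm{MU}}$ thus contains a cube of side $\theta/4$ in the coordinates $E$. Fubini's theorem gives
$$\mathrm{vol}(Q_{\mathrm{MU}})\ge\big(2(1-\theta)r\big)^{m-|E|}(\theta/4)^{|E|}. \tag{5}$$
Theorem 1 permits $r=\tau_\ell$. Use $|E|=o_p(m)$, and then let $\theta\to0$. ∎

### A.7 Proof of Proposition 1

(i) Theorem 1 gives $r(\mathcal A)\ge\tau_\ell$ for every design without loops of length at most $\ell$.

For the converse, draw a design of depth $\ell$, for example with $D=n^{2/(2\ell-1)}$. The design $\mathcal A'=\mathcal A\setminus E$ has no such loops. Its MU polytope is the projection of the MU polytope of $\mathcal A$, so (5) applies with $r=r(\mathcal A')$. Theorem 3 then gives $r(\mathcal A')\le\tau_\ell+o_p(1)$.

For complete designs, take $\ell=2$ and $p=1$, so that $E$ is empty.

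(ii) By averaging, some assignment to $\ell$ tiers separates at least $(1-1/\ell)(m-|E|)$ pairs outside $E$. Choose any subset of these pairs, direct them downward, and take the transitive closure. As in Section A.2, the comparable observed pairs outside $E$ are exactly those chosen. This gives the lower bound.

For the upper bound, Section A.4 shows that each $\rho_P$ differs from a corner of its box in at most $2\delta m$ coordinates. That box has at most $(1-1/\ell+\delta)m$ nondegenerate sides. The number of vectors is therefore at most
$$n^{2n}\,2^{(1-1/\ell+\delta)m}\sum_{j\le2\delta m}\binom mj2^j .$$
Take logarithms, divide by $m$, and let $n\to\infty$ and then $\delta\to0$. ∎

### A.8 Proof of Proposition 2

(i) Take a WU rule whose difficulty follows $\pi$. For an observed pair $e=\{x,y\}$, write $g_e=|u(x)-u(y)|$. Partially order the observed pairs by
$$e\preceq f\quad\Longleftrightarrow\quad g_e\le g_f\ \text{ and }\ c_e\ge c_f .$$
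The observed pairs comparable under a level relation $P_a$ are those with $F(g_e/c_e)>a$. They form an upward closed set, which is determined by its minimal elements. These elements have positive gaps and are mutually incomparable under $\preceq$, so $c_e<c_f$ implies $g_e<g_f$ among them. They are therefore aligned, and number at most $\lambda(\pi)$.

The order $\preceq$ and the direction of each comparison are determined by $\pi$ and the signs of the at most $n^4$ linear forms
$$u(x)-u(y)-u(x')+u(y').$$
By the standard count of faces in a hyperplane arrangement, $R$ linear forms on $\mathbb R^n$ have at most $\sum_{j\le n}2^j\binom Rj\le(2R+1)^n$ sign patterns. Here this is at most $n^{5n}$ for $n\ge3$.

By (1), $Q_\pi$ lies in the convex hull of at most
$$K=n^{5n}\sum_{j\le\lambda(\pi)}\binom mj$$
points. If $\lambda(\pi)=o_p(m)$, these form a $(0,\delta)$-cover with $\log K=o_p(m)$. The constant rule $1/2$ belongs to $Q_\pi$, so Sections A.5 and A.6 apply with $\tau=0$.

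Now let $\pi$ be uniform. A given sign pattern and a given set of $k$ pairs witness alignment with probability at most $1/k!$. Thus
$$\Pr[\lambda(\pi)\ge k\mid\mathcal A]\le n^{5n}\binom mk\frac1{k!}\le n^{5n}\left(\frac{e^2m}{k^2}\right)^k .$$
Since $m\le n^2$, this tends to zero for $k=\lceil5n\log n\rceil$, and this $k$ is $o_p(m)$.

(ii) Let $u$ witness that $\mathcal A$ is aligned, and let $L$ order the options by decreasing $u$, breaking ties arbitrarily. Take any $q$ in the interior of $\mathrm{Cube}(L)$, with each pair oriented by $L$.

For small $\varepsilon>0$, choose a continuous admissible $F$ with $F(1-\varepsilon)=1/2+\varepsilon$ and $F(1+\varepsilon)=1-\varepsilon$. There are $t_e\in[1-\varepsilon,1+\varepsilon]$ with $F(t_e)=q_e$. Set $c_e=g_e/t_e$ on observed pairs, and assign any positive difficulties elsewhere. For small enough $\varepsilon$, these difficulties strictly increase along $\pi$, and the resulting rule equals $q$ on $\mathcal A$.

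By closedness, $\mathrm{Cube}(L)\subseteq Q_\pi$. Using $-u$ gives the cube of the reverse order. Hence
$$\mathrm{Band}(1/4)\subseteq Q_\pi\subseteq Q_{\mathrm{WU}},$$
and Sections A.5 and A.6 apply with $\tau=1/4$. ∎
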